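\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Cube-Root Threshold for Universally Consistent Vertex Classification with Surplus Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random dot product graph with $n$ vertices and fixed rank $r$ is embedded using $r+d$ eigenvectors of its adjacency matrix, and a vertex is classified by its $k$ nearest neighbors. For $d=0$ this rule is known to be universally consistent. We show that universal consistency is lost once $d$ exceeds $n^{1/3}$ by a polylogarithmic factor, although the latent positions are estimated consistently for all $d=o(n^{1/2})$. In a rank-one example the Bayes error is zero and the rule is wrong with limiting probability at least $0.99$. The exponent $1/3$ is sharp: if $(\log n)^C\le d\le n^{1/3}/(\log n)^C$, the rule is consistent for every distribution whose edge probabilities are bounded away from zero and one.
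\end{abstract}

\section{Introduction}

In vertex classification for a random dot product graph, the pairs
$$(X_1,Y_1),\dotsc,(X_n,Y_n)\stackrel{i.i.d.}{\sim}F_{X,Y}$$
consist of latent positions $X_i\in\mathbb{R}^r$ and labels $Y_i\in\{0,1\}$, and vertices $i$ and $j$ are joined with probability $\langle X_i,X_j\rangle$. The task is to predict $Y_n$ from the graph and the other labels. \citet{STP} embed the graph using the $r$ leading eigenvectors of its adjacency matrix and take a vote among the $k$ nearest neighbors. They prove that the error of this rule tends to the Bayes error for every $F_{X,Y}$.

Their theorem takes $r$ as known. When it is not, the usual advice is to keep too many eigenvectors, and their Wikipedia experiment suggests that the classifier tolerates a range of dimensions. Each surplus eigenvector adds about $n^{-1/2}$ to the mean squared error per vertex, so $d$ of them leave the latent position estimates consistent as long as $d=o(n^{1/2})$. One might expect the classification theorem to extend to the same range.

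We show that it stops at $n^{1/3}$. Beyond that point there is a rank-one distribution with Bayes error zero for which $99\%$ of the vertices have \emph{all} of their $k$ nearest neighbors in the wrong class (Theorem~\ref{thm:neg}). This happens even when every row of the embedding converges to its latent position. We also prove a matching consistency theorem, which needs no regularity of the latent distribution or of the labels (Theorem~\ref{thm:pos}). For $d=\lfloor n^\alpha\rfloor$ and edge probabilities bounded away from $0$ and $1$, the results are as follows.
\begin{center}
\begin{tabular}{lccc}
 & $0<\alpha<\frac13$ & $\frac13<\alpha<\frac12$ & $\frac12\le\alpha<1$\\[2pt]\hline
consistent for every $F_{X,Y}$ & yes & no & no\\
if $\Pr[Y=1|X=x]$ is continuous & yes & yes & no
\end{tabular}
\end{center}

The exponent has a short heuristic explanation. The surplus coordinates of a vertex at $y$ have squared length about $\beta v(y)$, where $\beta=d/\sqrt n$ and $v$ reflects the variances of its edges. Their random contribution to a squared distance has order $\gamma=\sqrt{d/n}$. A vertex at $x$ therefore ranks the others by
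$$\|x-y\|^2+\beta v(y)+\text{noise of order }\gamma .$$
By moving $y$ from $x$ in the direction of lower variance, one gains an amount of order $\beta^2$. If $\beta^2\gg\gamma$, that is, if $d\gg n^{1/3}$, the neighbors come from a small region that does not contain $x$. If $\beta^2\ll\gamma$, the noise hides the displacement.

Section~\ref{sec:rel} reviews earlier work and section~\ref{sec:frame} fixes the setting. In section~\ref{sec:dist} we expand the distances in the embedding. Section~\ref{sec:neg} constructs the example, and section~\ref{sec:pos} proves consistency below the threshold. Section~\ref{sec:ext} treats continuous regression functions and lists the cases left open.

\section{Related Work}\label{sec:rel}

The theorem of \citet{STP} adapts the argument of \citet{Stone}, whose constant grows exponentially with the dimension. \citet{TSP} let the dimension grow for kernels of infinite rank, but use linear classifiers and eigenvectors that carry signal. For stochastic blockmodels, \citet{Fishkind} show that a fixed upper bound on the rank suffices for clustering, and \citet{Chen} propose a classifier designed for unknown rank. \citet{Yang} study the within-block variances of surplus coordinates by simulation.

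The closest result is that of \citet{TL}. For weighted networks with equal noise variances, they bound the largest row error of an overspecified embedding by $\sqrt d\,n^{-1/4}$, up to logarithms. They conjecture an extension to unequal variances, which binary graphs generally have. Our threshold is caused by unequal variances, and it lies inside the range where such a row bound tends to zero. \citet{LWW} find a different effect of unequal variances, namely a bias in the signal eigenvectors.

For Euclidean data, it is well known that high-dimensional noise of varying magnitude adds a bias to squared distances and can mislead nearest neighbor rules \citep{CH,LKL}. In Hilbert space the $k$-nearest-neighbor rule fails on examples derived from constructions of Preiss, in which a set of small mass captures the neighborhoods of most points \citep{CG,CKP}. Our example shares these two features, but its latent space is an interval and the noise is produced by the embedding itself.

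The proofs use Schur complements and concentration of quadratic forms, as in the theory of local laws \citep{ESY,AEK}. We do not apply the local law of \citet{AEK}, since it assumes a bounded solution of the quadratic vector equation and we allow arbitrary latent distributions. Our consistency proof combines Stone's cone argument with the differentiation method of \citet{Devroye}, by means of a coupling that resamples part of one row of the adjacency matrix.

\section{Framework}\label{sec:frame}

Let $\mathcal X$ be a subset of the unit ball of $\mathbb R^r$ such that, for some $\kappa>0$,
$$\kappa\le\langle x,y\rangle\le1-\kappa\qquad\text{for all }x,y\in\mathcal X .$$
We call $F_{X,Y}$ \emph{admissible} if its first marginal $F$ is carried by such a set and $\E[XX^\top]$ is nonsingular. Write $\theta(x)=\Pr[Y=1|X=x]$ and let $L^*$ be the Bayes error. The edge variance $s(x,y)=\langle x,y\rangle(1-\langle x,y\rangle)$ lies in $[\kappa/2,1/4]$ and is $1$-Lipschitz in each argument.

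Let $\X=[X_1,\dotsc,X_n]^\top$ and $P=\X\X^\top$. Given the positions and labels, $A$ is symmetric with zero diagonal and independent Bernoulli$(P_{ij})$ entries above the diagonal. Put $H=A/\sqrt n$ and $W=(A-P)/\sqrt n$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $|H|$, with orthonormal eigenvectors $u_a$. The embedding with $d$ \emph{surplus dimensions} is
$$\zeta_i=n^{1/4}\big(\sigma_a^{1/2}u_a(i)\big)_{a\le r+d}.$$
Let $\hat X_i$ consist of the first $r$ coordinates of $\zeta_i$, and let $N=\sum_{r<a\le r+d}\sigma_au_au_a^\top$. Then
\begin{equation}\label{eq:D}
D_{ij}:=\|\zeta_i-\zeta_j\|^2=\|\hat X_i-\hat X_j\|^2+\sqrt n\,(N_{ii}+N_{jj}-2N_{ij}).
\end{equation}
Vertex $n$ is assigned the majority label of the $k$ vertices $j<n$ with smallest $D_{nj}$, and $L_n$ denotes the probability of error. Ties among eigenvalues or distances may be resolved in any way that depends only on $A$.

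Write $\ell=\log n$. Constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, may depend on $r$, $\kappa$ and a lower bound for the eigenvalues of $\E[XX^\top]$. We write $U=\tO(V)$ if $|U|\le\ell^{K}V$ for large $n$, with an absolute exponent $K$. The absolute constant $C_0$ is chosen last, larger than all these exponents require. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

We use two standard facts \citep{Vershynin}. First, there is an absolute $T\ge3$ such that $\|W\|\le T-2$ w.o.p. Second, if $\xi$ has independent centered entries bounded by $1$, then for a fixed vector $b$ and a fixed matrix $B$ the Hoeffding and Hanson--Wright inequalities give, w.o.p.,
\begin{equation}\label{eq:HW}
|b^\top\xi|\le\ell\|b\|,\qquad|\xi^\top B\xi-\E\,\xi^\top B\xi|\le\ell^2\|B\|_F .
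\end{equation}
By concatenation, the second bound also covers bilinear forms in two independent vectors.

\section{Distances in the Embedding}\label{sec:dist}

In this section we condition on $\X$ and assume $\X^\top\X\succeq cnI_r$, which holds w.o.p. We take $\ell^{C_0}\le d\le c_0n$, where $c_0>0$ is small and depends only on $\kappa$. Put
$$\eta_0=\ell^{12}/n,\qquad\mathcal D=\{z:|\re z|\le T,\ \eta_0\le|\im z|\le1\},\qquad\eta=|\im z| .$$
Let $G(z)=(H-z)^{-1}$, and let $G^{(j)}$ be the resolvent with vertex $j$ deleted.

Fix $i\ne j$. Let $M$ be $H$ with both vertices deleted, and let $R=(M-z)^{-1}$. Let $t$ and $t'$ be the singular values of $M$ of index $r+d$ and $r+d-4$. For $y\in\mathcal X$ define
$$\varphi_y(z)=\frac1n\sum_{l\ne i,j}s(y,X_l)R_{ll}(z),\qquad m_y(z)=-\frac1{z+\varphi_y(z)} .$$
Let $\Gamma_\pm$ be the positively oriented boundaries of the rectangles $\{t\le\pm\re z\le T,\ |\im z|\le1\}$, with the parts where $|\im z|<\eta_0$ removed. Put $\Gamma=\Gamma_+\cup\Gamma_-$ and
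$$\K[g]=\frac1{2\pi\mathrm i}\Big(\int_{\Gamma_-}-\int_{\Gamma_+}\Big)zg(z)\,dz,\quad h(y)=\K[m_y],\quad B(y,y')=\K[m_ym_{y'}R].$$
The number $h(y)$ is real, the matrix $B(y,y')$ is real symmetric, and $\int_\Gamma|dz|/\eta\lesssim\ell$. For $p,q\in\{i,j\}$ let $w_p=(W_{pl})_{l\ne i,j}$ and
$$Q_{pq}(B)=w_p^\top Bw_q-\I\{p=q\}\frac1n\sum_ls(X_p,X_l)B_{ll}.$$
Finally, call $\U\subset\mathcal X$ \emph{stable} if $|m_y(z)|\le\ell^3$ for all $y\in\U$ and all $z\in\mathcal D$ with $t\le|\re z|\le t'$. Neither $\K$, $h$, $B(\cdot,\cdot)$ nor the notion of stability depends on the positions or edges of $i$ and $j$.

The main result of this section is the following expansion.

\begin{theorem}\label{thm:dist}
W.o.p., the following holds for all $d$ as above, all $i\ne j$ and every choice of eigenvectors. Let $\U$ be a stable set containing $x=X_i$ and $y=X_j$, and put $\varrho=d/n+\sup_\U|h|$. Then for $p,q\in\{i,j\}$,
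\begin{equation}\label{eq:N}
N_{pq}=\I\{p=q\}h(X_p)+Q_{pq}\big(B(X_p,X_q)\big)+\tO\big(1/n+\varrho/\sqrt n\big),
\end{equation}
and the last two terms are $\tO(\sqrt{\varrho/n})$. Consequently
\begin{equation}\label{eq:coarse}
D_{ij}=\|x-y\|^2+2\sqrt n\,N_{ii}+\sqrt n\,\big(h(y)-h(x)\big)+\tO(\sqrt\varrho).
\end{equation}
Moreover, for all $p,q\ne j$ with $X_p,X_q\in\U$,
\begin{equation}\label{eq:stab}
N_{pq}=\K[G^{(j)}_{pq}]+\tO(1/n).
\end{equation}
\end{theorem}

The proof uses three lemmas. The row bound in the first is known \citep{Lyzinski}; we include the short argument.

\begin{lemma}\label{lem:signal}
W.o.p., $H$ and its minors with one or two vertices deleted have $r$ eigenvalues above $c\sqrt n$ and all others in $[-T+2,T-2]$. Also
$$\kappa/2\le\sigma_{r+d+4}\le t\le\sigma_{r+d}\le t'\le\sigma_{r+d-4}\le T-2,$$
and $\max_i\|\hat X_i-OX_i\|=\tO(n^{-1/2})$ for some orthogonal matrix $O$.
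\end{lemma}

\begin{proof}
The first claim is Weyl's inequality, and the comparisons with $t,t'$ are interlacing of singular values. We have $\|W\|_F^2\ge\kappa^2(n-1)$ and $\|W\|\le T$, so at least $\kappa^2n/(2T^2)$ singular values of $W$ exceed $\kappa/2$. Since $H-W$ has rank $r$, this gives $\sigma_{r+d+4}\ge\kappa/2$ for small $c_0$.

Let $U,S$ hold the $r$ leading eigenvectors and eigenvalues of $A$, and let $\Pi$ project onto the column space of $\X$. From $(I-\Pi)US=(I-\Pi)(A-P)U$ we get $\|(I-\Pi)U\|\lesssim n^{-1/2}$. The rows of $(A-P)\Pi$ have norm $O(\ell)$ by Eq.~\eqref{eq:HW}, and hence so do those of $(A-P)U$. Thus $US^{1/2}=\X V+(A-P)US^{-1/2}$, where $V=\X^\top US^{-1/2}$ and the last term has rows of norm $\tO(n^{-1/2})$. Finally, $V^\top V=S^{-1/2}U^\top PUS^{-1/2}=I_r+O(n^{-1/2})$, so $V$ is within $O(n^{-1/2})$ of an orthogonal matrix.
\end{proof}

If $g$ is the Stieltjes transform of a measure $\rho$ of mass at most one, then
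\begin{equation}\label{eq:stj}
\begin{gathered}
\rho([E-\eta,E+\eta])\le2\eta\im g(E+\mathrm i\eta),\\
\int\frac{d\rho(\lambda)}{\eta_0+|\lambda-E|}\lesssim\ell\Big(1+\sup_{\eta_0\le\eta\le1}\im g(E+\mathrm i\eta)\Big).
\end{gathered}
\end{equation}
The second bound follows from the first by summing over dyadic $\eta$. For a set $I$ of one or two vertices, define $M^I,R^I,\varphi^I,w_p,Q_{pq}$ as above with $I$ in place of $\{i,j\}$.

\begin{lemma}\label{lem:schur}
W.o.p., for all such $I$ and all $z\in\mathcal D$,
\begin{equation}\label{eq:schur}
-(G_{II})^{-1}=\diag\big(z+\varphi^I_{X_p}\big)_{p\in I}+Z+O\big(\ell/(n\eta)\big),
\end{equation}
where $Z_{pq}=Q_{pq}(R^I)-W_{pq}=O(\ell^2/\sqrt{n\eta})$. Further, for $y,y'\in\mathcal X$,
\begin{equation}\label{eq:phi}
\begin{gathered}
\varphi_y^I=\frac1n\sum_{l=1}^ns(y,X_l)G_{ll}+O\Big(\frac1{n\eta}\Big),\\
|\varphi^I_y|\lesssim\ell,\qquad|\varphi^I_y-\varphi^I_{y'}|\lesssim\ell\|y-y'\| .
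\end{gathered}
\end{equation}
For $|E|\le T$, the eigenvalues $\lambda_a$ of $H$, and those of each $M^I$, satisfy
\begin{equation}\label{eq:count}
\#\{a:|\lambda_a-E|\le\eta_0\}\lesssim\ell^{12},\qquad\sum_a\frac1{\eta_0+|\lambda_a-E|}\lesssim n\ell .
\end{equation}
\end{lemma}

\begin{proof}
We drop the superscript $I$, and let $\X'$ and $W'$ be $\X$ and $W$ with $I$ deleted. Outside $I$, row $p$ of $H$ is $\bar a_p+w_p$ with $\bar a_p=\X'X_p/\sqrt n$. Put $b_p=\X'(\X'^\top\X')^{-1}X_p$ and $v_p=(z-W')b_p$. Both have norm $O(n^{-1/2})$. Since $\bar a_p=(M-W')b_p$, we have $R\bar a_p=b_p+Rv_p$. Therefore
$$\|R\bar a_p\|\lesssim\frac1{\eta\sqrt n},\qquad\bar a_p^\top R\bar a_q=\frac{P_{pq}}{\sqrt n}+O\Big(\frac1{n\eta}\Big).$$
Eq.~\eqref{eq:HW}, applied conditionally on $M$, gives $w_p^\top R\bar a_q=O(\ell/(n\eta))$ and $Q_{pq}(R)=O(\ell^2\|R\|_F/n)$. These bounds hold on a grid of mesh $n^{-10}$ and extend to $\mathcal D$ by Lipschitz continuity. The Schur complement formula now gives Eq.~\eqref{eq:schur}, apart from the bound on $Z$.

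When $R$ is padded with zeros, $G-R$ has rank at most two and norm at most $2/\eta$. Hence $\|G-R\|_1\le4/\eta$, which gives the first line of Eq.~\eqref{eq:phi}. Take $\im z>0$ and let $v=n^{-1}\im\tr G$. Since $\|R\|_F^2=\im\tr R/\eta$, we have $Z=O(\ell^2\sqrt{(1+v)/(n\eta)})$. If $v\ge1$, then Eq.~\eqref{eq:schur} with $I=\{p\}$ gives $\im(-1/G_{pp})\ge\kappa v/4$ for every $p$, and so $v\le4/(\kappa v)$. Thus $v\lesssim1$ on $\mathcal D$. This proves the bound on $Z$ and, by Eq.~\eqref{eq:stj}, also Eq.~\eqref{eq:count}. The latter gives $\sum_l|R_{ll}|\le\|R\|_1\lesssim n\ell$, and the rest of Eq.~\eqref{eq:phi} follows.
\end{proof}

We next describe $m_y$ and $\K$ spectrally, working on the events of the two lemmas. Let $(\mu_b,v_b)$ be the eigenpairs of $M$ and put $c_b^2=n^{-1}\sum_ls(y,X_l)v_b(l)^2\le1/(4n)$. Then $m_y$ is the Stieltjes transform of the spectral measure $\rho_y$, at the first coordinate vector $e_0$, of the matrix
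$$\mathcal A_y=\begin{pmatrix}0&(c_b)^\top\\(c_b)&\diag(\mu_b)\end{pmatrix}.$$
At distance at least $1$ from the spectrum of $M$ we have $|\varphi_y|\le1/4$. Hence $\rho_y$ is carried by $\Sigma=[-T+1,T-1]\cup[c\sqrt n,\infty)$, as are the spectra of $H$ and $M$. Put
$$\omega(\lambda)=\frac1{\eta_0+\big||\lambda|-t\big|},\qquad f_0(\lambda)=|\lambda|\,\I\{t\le|\lambda|<T\},\qquad f(\lambda)=\K\Big[\frac1{\lambda-z}\Big].$$
For $\lambda\in\Sigma$ and $z\in\Gamma$ we have $|\lambda-z|^{-1}\lesssim\omega(\lambda)$. The function $f$ is even. Cauchy's formula, with the four removed segments subtracted, gives for $|\lambda|\le T-1$
\begin{equation}\label{eq:f}
f=f_1+e,\qquad f_1(\lambda)=\frac\lambda\pi\Big(\arctan\frac{\lambda-t}{\eta_0}+\arctan\frac{\lambda+t}{\eta_0}\Big),\qquad|e|+|e'|\lesssim\eta_0 .
\end{equation}
For $\lambda\ge c\sqrt n$ it gives $|f(\lambda)|\lesssim\eta_0/\lambda$. In particular $|f-f_0|\lesssim\eta_0\omega$ on $\Sigma$. Since $h(y)=\int f\,d\rho_y$, we also have $\varrho\lesssim1$.

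\begin{lemma}\label{lem:B}
Let $\U$ be stable, let $\varrho=d/n+\sup_\U|h|$, and let $x,y,y'\in\U$.
\begin{enumerate}
\item[(a)] We have $\rho_y(\{t-\eta_0<|\lambda|<T\})\lesssim\varrho$ and
\begin{align*}
h(y)&=\int f_0\,d\rho_y+\tO(1/n)\\
&=\frac1\pi\int_{t<|E|<T}|E|\im m_y(E+\mathrm i\eta_0)\,dE+\tO(1/n).
\end{align*}
Also $\int_{t<|E|<T}\im\tr R(E+\mathrm i\eta_0)\,dE\asymp d$.
\item[(b)] $\|B(y,y')\|=\tO(1)$, $\|B(y,y')\|_1=\tO(n\varrho)$ and $\K[m_ym_{y'}]=\tO(\varrho)$.
\item[(c)] $\|B(y,y')-B(x,x)\|=\tO(\|y-x\|+\|y'-x\|)$ and $h(y)-h(x)=\tO(\varrho\|y-x\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stability and the location of the support of $\rho_y$ give $|m_y|\le\ell^3$ on $\Gamma$. By Eq.~\eqref{eq:stj}, $\int\omega\,d\rho_y=\tO(1)$. Let $\Sigma_1=\{t-\eta_0<|\lambda|<T\}$ and $\Sigma_0=\Sigma\setminus\Sigma_1$. By Eq.~\eqref{eq:count}, $M$ has $O(d)$ eigenvalues in $\Sigma_1$, and $\sum_b\omega(\mu_b)\lesssim n\ell$.

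(a) Both $f$ and the Poisson integral of $f_0$ at height $\eta_0$ are within $O(\eta_0(\omega+\ell))$ of $f_0$ on $\Sigma$. Integrating against $\rho_y$ gives the formulas for $h$. The first formula and $t\ge\kappa/2$ give $\rho_y(\Sigma_1)\lesssim|h(y)|+\tO(1/n)\lesssim\varrho$. In the last integral, at least $d$ eigenvalues have $t\le|\mu_b|\le T-2$, and each of them contributes at least $1$. Every eigenvalue contributes at most $\pi$, and those in $\Sigma_0$ contribute $O(\eta_0\omega(\mu_b))$.

(b) We have $B(y,y')=\chi(M)$, where $\chi(\mu)=\K[m_ym_{y'}/(\mu-z)]=\tO(1)$. Write $m_y=m_y^0+m_y^1$ by restricting $\rho_y$ to $\Sigma_0$ and to $\Sigma_1$. The function $m_y^0$ is holomorphic on the two closed rectangles and is bounded there by $C\int\omega\,d\rho_y=\tO(1)$. On $\Gamma$ we have $|m_y^1|\lesssim\varrho/\eta$, and so $m_ym_{y'}=m_y^0m_{y'}^0+\tO(\varrho/\eta)$.

For $\mu\in\Sigma_0$, the function $zm_y^0m_{y'}^0/(\mu-z)$ integrates to zero around each closed rectangle. Its integral over $\Gamma_\pm$ is therefore bounded by that over the removed segments, which is $\tO(\eta_0\omega(\mu))$. Hence $\chi(\mu)=\tO(\varrho\,\omega(\mu))$ on $\Sigma_0$. Summing over the eigenvalues of $M$ bounds the trace norm. The same argument without the factor $1/(\mu-z)$ bounds $\K[m_ym_{y'}]$.

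(c) The identity $m_y-m_x=m_xm_y(\varphi_y-\varphi_x)$ and Eq.~\eqref{eq:phi} give the first claim. The identity also gives $h(y)-h(x)=n^{-1}\sum_l(s(y,X_l)-s(x,X_l))B(x,y)_{ll}$, and the second claim follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $z$ lie on $\Gamma$, or in $\mathcal D$ with $t\le|\re z|\le t'$. Let $I$ be any set of one or two vertices with positions in $\U$, and put $\mathbf m=\diag(m_{X_p})_{p\in I}$. By Eq.~\eqref{eq:phi} we may replace $\varphi^I$ with $\varphi$ in Eq.~\eqref{eq:schur}. Since $\|\mathbf m\|\le\ell^3$ and $\|Z\|\lesssim\ell^{-4}$, a Neumann series gives
\begin{equation}\label{eq:neumann}
G_{II}=\mathbf m+\mathbf mZ\mathbf m+\tO\big(1/(n\eta)\big).
\end{equation}
In particular $G_{pp}=\tO(1)$ whenever $X_p\in\U$, and $G_{pj}=\tO((n\eta)^{-1/2})$ if also $p\ne j$.

We first compare $N$ with $f(H)=\K[G]$. Write $N-f(H)=\sum_a\epsilon_au_au_a^\top$. By Lemma~\ref{lem:signal}, $|\epsilon_a|\lesssim\eta_0\omega(\sigma_a)$, except for at most three indices $a>r+d$ with $t<\sigma_a\le t'$, for which $|\epsilon_a|\lesssim1$. If $X_p\in\U$, then Eq.~\eqref{eq:stj} applied to $G_{pp}$ gives $\sum_a\omega(\sigma_a)u_a(p)^2=\tO(1)$. Taking $E=\pm\sigma_a$, it also gives $u_a(p)^2=\tO(1/n)$ for the exceptional indices. By the Cauchy--Schwarz inequality,
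$$N_{pq}=\K[G_{pq}]+\tO(1/n)\qquad\text{whenever }X_p,X_q\in\U .$$

Now apply $\K$ to Eq.~\eqref{eq:neumann} with $I=\{i,j\}$. The middle term becomes
$$Q_{pq}(B(X_p,X_q))-W_{pq}\K[m_{X_p}m_{X_q}],$$
so Lemma~\ref{lem:B}(b) gives Eq.~\eqref{eq:N}. Given $\X$, the matrices $B(X_p,X_q)$ are functions of $M$. Thus Eq.~\eqref{eq:HW} and $\|B\|_F^2\le\|B\|\|B\|_1$ bound the $Q$ term by $\tO(\sqrt{\varrho/n})$. Eq.~\eqref{eq:coarse} then follows from Eq.~\eqref{eq:D} and Lemma~\ref{lem:signal}.

Finally, $G_{pq}-G^{(j)}_{pq}=G_{pj}G_{jq}/G_{jj}$, and $|1/G_{jj}|\lesssim\ell$ by Lemma~\ref{lem:schur}. The difference is therefore $\tO(1/(n\eta))$ on $\Gamma$, which proves Eq.~\eqref{eq:stab}.
\end{proof}

\section{Inconsistent Vertex Classification}\label{sec:neg}

From here on, $\beta=d/\sqrt n$ and $\gamma=\sqrt{d/n}$. The example is an Erd\H{o}s--R\'enyi graph together with a small class of vertices whose edges have slightly lower variance.

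\begin{theorem}\label{thm:neg}
There are absolute constants $C_0,c_0>0$ such that the following holds for every $0<\varepsilon\le1/100$.
\begin{enumerate}
\item[(a)] There is an admissible distribution with $r=1$, edge probabilities in $[1/5,1/4]$ and $L^*=0$ for which, with probability at least $1-\varepsilon-o(1)$, all $k$ nearest neighbors of vertex $n$ have label $1-Y_n$. This holds simultaneously for all
$$k\le n/\log^3n\qquad\text{and}\qquad n^{1/3}(\log n)^{C_0}\le d\le c_0n .$$
\item[(b)] Given any sequence $k_n=o(n)$ and any infinite set of sample sizes, there is such a distribution for which the same holds, with $k\le k_n$ in place of $k\le n/\log^3n$, along an infinite subset.
\end{enumerate}
In both cases $\max_i\|\zeta_i-(\pm X_i,0,\dotsc,0)\|^2=\tO(d/\sqrt n)$ w.o.p., with a common sign.
\end{theorem}

Because the failure is simultaneous, choosing $k$ and $d$ from the data within these ranges does not help. For comparison, the classifier that always answers $0$ has error $\varepsilon$.

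Let $\varepsilon_0$ be a small absolute constant and let $\mathcal X=[\frac12-\varepsilon_0,\frac12]$. For a probability measure $\nu$ on $(0,\varepsilon_0]$, take independent $Y\sim\mathrm{Bernoulli}(\varepsilon)$ and $V\sim\nu$, and set
\begin{equation}\label{eq:example}
X=\tfrac12-YV .
\end{equation}
Then $Y=\I\{X\ne\frac12\}$, so $L^*=0$. The constants of section~\ref{sec:dist} are uniform in $\varepsilon_0\le1/20$, $\varepsilon$ and $\nu$.

\begin{lemma}\label{lem:drift}
Under Eq.~\eqref{eq:example}, w.o.p.\ $\max_l|G_{ll}|\lesssim1$ on $\mathcal D$. Moreover, for every pair $i\ne j$ and every $\ell^{C_0}\le d\le c_0n$, the set $\mathcal X$ is stable, $\varrho\lesssim d/n$, and
$$h(\tfrac12)-h(\tfrac12-u)\ge cu\,d/n-\tO(1/n)\qquad(0\le u\le\varepsilon_0).$$
\end{lemma}

\begin{proof}
Put $s_*=3/16$. On $\mathcal X^2$ we have $s=s_*+O(\varepsilon_0)$ and $\partial_ys(y,x)=\frac14+O(\varepsilon_0)$. Let $g=n^{-1}\tr G$ and $\Lambda=n^{-1}\sum_l|G_{ll}|$. Lemma~\ref{lem:schur} gives, for all $l$ and all $z\in\mathcal D$,
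$$-1/G_{ll}=z+s_*g+O(\varepsilon_0\Lambda)+o(1).$$
Choose an absolute $\Lambda_0\ge2$ such that $|s_*g^2+zg+1|\le1$ and $z\in\mathcal D$ imply $|g|\le\Lambda_0-1$. Suppose $\Lambda\le2\Lambda_0$ at some $z$. Then some $|G_{ll}|$ is at most $2\Lambda_0$, so $|z+s_*g|\ge1/(3\Lambda_0)$ if $\varepsilon_0$ is small. Inverting and averaging yields
\begin{equation}\label{eq:sc}
G_{ll}=g+O(\varepsilon_0)\ \text{ for all }l,\qquad s_*g^2+zg+1=O(\varepsilon_0),
\end{equation}
and hence $\Lambda\le\Lambda_0$. Since $\Lambda\le1$ when $\eta=1$, continuity in $\eta$ gives Eq.~\eqref{eq:sc} throughout $\mathcal D$. Using $\|G-R\|_1\le4/\eta$, we obtain for all $y\in\mathcal X$
$$m_y=g+O(\varepsilon_0),\qquad\partial_y\varphi_y=g/4+O(\varepsilon_0),\qquad|g|\asymp1 .$$
So $\mathcal X$ is stable. At $z=E+\mathrm i\eta_0$ we have
\begin{equation}\label{eq:im}
\im m_y=|m_y|^2(\eta_0+\im\varphi_y),
\end{equation}
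and Lemma~\ref{lem:B}(a) gives $|h|\lesssim d/n$ on $\mathcal X$.

We next claim that $t\ge1.9\sqrt{s_*}$ if $c_0$ is small. W.o.p., at least $0.98n$ vertices lie at $\frac12$, and they span an Erd\H{o}s--R\'enyi graph with edge variance $s_*$. Since $2\sqrt{0.98}>1.9$, the semicircle law and concentration of the empirical spectral measure \citep[chapters~2 and~4]{AGZ} show that w.o.p.\ the corresponding minor of $H$ has at least $cn$ eigenvalues above $1.9\sqrt{s_*}$. The claim follows by interlacing.

Let $t\le|E|\le T$ and $z=E+\mathrm i\eta_0$. By Eq.~\eqref{eq:sc}, $g$ is within $O(\sqrt{\varepsilon_0})$ of a root $g_0$ of $s_*g_0^2+Eg_0+1=0$. Both roots satisfy $|g_0|\asymp1$ and $|\re g_0|\ge0.95|g_0|$. For small $\varepsilon_0$ it follows that $\re(m_y\partial_y\varphi_y)>0$, and so
$$\partial_y|m_y|^2=2|m_y|^2\re(m_y\partial_y\varphi_y)>0 .$$
Also $\partial_y\im\varphi_y\ge\im\tr R/(5n)$, because every $\im R_{ll}$ is positive. Eq.~\eqref{eq:im} therefore gives $\partial_y\im m_y\ge c\im\tr R/n$. Integrate in $y$ and $E$, and apply Lemma~\ref{lem:B}(a).
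\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Suppose $X_n=\frac12$, which has probability $1-\varepsilon$. By Eq.~\eqref{eq:coarse} and Lemma~\ref{lem:drift}, w.o.p., for all $j<n$ and all $d$,
\begin{equation}\label{eq:compare}
\begin{aligned}
D_{nj}-2\sqrt n\,N_{nn}&=\tO(\gamma)&&\text{if }X_j=\tfrac12,\\
D_{nj}-2\sqrt n\,N_{nn}&\le u^2-c\beta u+\tO(\gamma)&&\text{if }X_j=\tfrac12-u .
\end{aligned}
\end{equation}
Let $u\in I_n:=[n^{-1/6},2n^{-1/6}]$ and $d\ge n^{1/3}\ell^{C_0}$. Then $u/\beta\le2\ell^{-C_0}$ and $\gamma/(\beta u)\le\ell^{-C_0/2}$, so the term $-c\beta u$ dominates. Every vertex with $\frac12-X_j\in I_n$ is therefore strictly closer to $n$ than every other vertex of class $0$. It remains to ensure that there are at least $k$ such vertices.

For (a), give $\nu$ a density proportional to $1/(u\log^2u)$. Then $\nu(I_n)\gtrsim\ell^{-2}$, and the number of such vertices exceeds $n/\ell^3$ w.o.p.

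For (b), choose $n_1<n_2<\cdots$ in the given set with $n_1^{-1/6}\le\varepsilon_0$, $n_m\ge4^m$ and $k_{n_m}\le\varepsilon2^{-m-1}n_m$. Let $\nu$ put mass $2^{-m}$ at $n_m^{-1/6}$. At $n=n_m$ the number of such vertices is binomial, with a mean that is at least $2k_n$ and tends to infinity.

For the last assertion, the bound on $G_{ll}$ and Eq.~\eqref{eq:stj} give $u_a(i)^2\lesssim\eta_0$ for all $a>r$. Hence $N_{ii}=\tO(d/n)$. Lemma~\ref{lem:signal} handles the first coordinate.
\end{proof}

\section{Consistent Vertex Classification}\label{sec:pos}

We now show that no admissible example can improve the exponent in Theorem~\ref{thm:neg}.

\begin{theorem}\label{thm:pos}
There is an absolute constant $C_0$ such that, if $k\to\infty$, $k/n\to0$ and
$$(\log n)^{C_0}\le d\le n^{1/3}(\log n)^{-C_0},$$
then $L_n\to L^*$ for every admissible distribution, of any rank.
\end{theorem}

Let $\mathcal N$ be the set of the $k$ neighbors of vertex $n$. Given $\X$ and $A$, the labels are independent with means $\theta(X_j)$. The usual bound for plug-in rules \citep[Theorem~2.2]{DGL} therefore gives
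\begin{equation}\label{eq:risk}
0\le L_n-L^*\le\frac1{\sqrt k}+\frac2k\,\E\sum_{j\in\mathcal N}|\theta(X_j)-\theta(X_n)| .
\end{equation}
The next lemma controls the sum when $\theta$ is continuous.

\begin{lemma}\label{lem:local}
If $d=o(\sqrt n)$ and $k=o(n)$, then $\max_{j\in\mathcal N}\|X_j-X_n\|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $|H|$ on $[\sigma_{r+d},T]$. Then $N\preceq T\Pi$, and $\tr\Pi\le d+O(\ell^{12})=o(\sqrt n)$ by Eq.~\eqref{eq:count}, whose proof does not involve $d$. So $\sqrt n\,\Pi_{jj}=o(1)$ for all but $o(n)$ vertices. By exchangeability, these include vertex $n$ with probability tending to one. For each $b>0$, the ball of radius $b$ around $X_n$ has positive mass almost surely. With probability tending to one it then contains $k$ other such vertices, and these have $D_{nj}\le b^2+o(1)$. On the other hand, $D_{nj}\ge\|X_j-X_n\|^2-o(1)$ for every $j$.
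\end{proof}

For the rest of the section $d$ is as in Theorem~\ref{thm:pos}, so that
\begin{equation}\label{eq:small}
\beta/\sqrt\gamma=(d^3/n)^{1/4}\le\ell^{-3C_0/4}.
\end{equation}
We use two radii, $\delta_*=\ell^{-C_1}$ and $\delta=\ell^{C_2}\sqrt\gamma\le n^{-1/7}$. The absolute constants $C_1\ge4$, $C_2$ and $C_0$ are chosen large, in that order. Let $\Omega$ be the event that the conclusions of section~\ref{sec:dist} hold and that $|Q_{pq}(B')|\le\ell^2\|B'\|_F/n$ for $B'=B(X_p,X_q)-B(X_i,X_i)$, for every pair $i\ne j$ and $p,q\in\{i,j\}$. This event holds w.o.p., uniformly after conditioning on any two latent positions.

Let $J=[\sigma_{r+d+4},\sigma_{r+d-4}]$. Call vertex $i$ \emph{good} if
$$\sum_a\frac{u_a(i)^2}{\eta_0+\operatorname{dist}(\sigma_a,J)}\le\ell^2\qquad\text{and}\qquad\sum_{a:\ \sigma_{r+d}\le\sigma_a\le T}u_a(i)^2\le\frac{\ell d}n .$$
This does not depend on the choice of eigenvectors. At most seven $\sigma_a$ lie in the interior of $J$. By Eq.~\eqref{eq:count}, the two left sides summed over $i$ are $O(n\ell)$ and $O(d)$. Hence on $\Omega$ all but $O(n/\ell)$ vertices are good, and $\Pr[\Omega,\ n\text{ is good}]\to1$.

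\begin{lemma}\label{lem:good}
On $\Omega$, let $i$ be good, let $x=X_i$, and suppose $\|X_j-x\|\le\delta_*$. Then $\U=\{y\in\mathcal X:\|y-x\|\le\delta_*\}$ is stable for the pair $i,j$, we have $\varrho=\tO(d/n)$, and
\begin{equation}\label{eq:good}
D_{ij}=\|x-X_j\|^2+2\sqrt n\,N_{ii}+\tO\big(\beta\|x-X_j\|+\gamma\big).
\end{equation}
Moreover, $\|B(x,x)\|_F^2\ge d/\ell^3$.
\end{lemma}

\begin{proof}
Since $[t,t']\subset J$, we have $|G_{ii}(z)|\lesssim\ell^2$ for $z\in\mathcal D$ with $t\le|\re z|\le t'$. Lemma~\ref{lem:schur} gives $|z+\varphi_y|\ge c\ell^{-2}-O(\ell^{-4}+\ell\delta_*)$ for $y\in\U$, so $\U$ is stable. For $C_1$ large, Lemma~\ref{lem:B}(c) gives $\varrho\le2(d/n+|h(x)|)$. By Eq.~\eqref{eq:N}, $h(x)=N_{ii}+\tO(\sqrt{\varrho/n})$, and $N_{ii}\le T\ell d/n$. Hence $\varrho=\tO(d/n)$. Eq.~\eqref{eq:good} now follows from Eq.~\eqref{eq:coarse} and Lemma~\ref{lem:B}(c).

For the last claim, write $B(x,x)=\chi(M)$ as in Lemma~\ref{lem:B}, and let
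$$\psi(\alpha)=\K\Big[\frac{m_x(z)}{\alpha-z}\Big]=-\int f[\alpha,\lambda]\,d\rho_x(\lambda),\qquad f[\alpha,\lambda]=\frac{f(\alpha)-f(\lambda)}{\alpha-\lambda},$$
with $f[\alpha,\alpha]=f'(\alpha)$. The vector $(\mathcal A_x-z)^{-1}e_0$ has entries $m_x$ and $-c_bm_x/(\mu_b-z)$. So $\psi(\mathcal A_x)e_0$ has entries $\K[m_x^2]$ and $-c_b\chi(\mu_b)$, and
\begin{equation}\label{eq:psi}
\int\psi^2\,d\rho_x=\|\psi(\mathcal A_x)e_0\|^2\le\tO(\varrho^2)+\|B(x,x)\|_F^2/n .
\end{equation}

Let $t\le\alpha\le T-1$. The function $f_1$ of Eq.~\eqref{eq:f} is even and increasing on $[0,\infty)$, with $f_1(t-\eta_0)\le t/4$ and $f_1(t)\ge t/3$. Thus $f[\alpha,\lambda]\ge c$ when $|\lambda|\le t-\eta_0$. For every other $\lambda\in\Sigma$ we have $f[\alpha,\lambda]\ge-C$: use monotonicity if $-\alpha\le\lambda\le T-1$, and $|\alpha-\lambda|\ge2t$ otherwise. These other $\lambda$ have $\rho_x$-mass $o(1)$, by Lemma~\ref{lem:B}(a) and because $\int\lambda^2d\rho_x=\sum_bc_b^2\le1/4$. Therefore $|\psi(\alpha)|\ge c$. The same argument applies when $t\le-\alpha\le T-1$.

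Finally, $|m_x|\gtrsim1/\ell$ on $\mathcal D$ by Eq.~\eqref{eq:phi}. The identity~\eqref{eq:im} and Lemma~\ref{lem:B}(a) then give $\rho_x(\{t\le|\alpha|<T\})\gtrsim d/(n\ell^2)$. Insert this in Eq.~\eqref{eq:psi}, where the term $\tO(\varrho^2)=\tO(d^2/n^2)$ is negligible.
\end{proof}

To handle ties, call $j$ a \emph{candidate} for $i$ if, for some choice of eigenvectors, fewer than $k$ vertices $l\ne i,j$ have $D_{il}<D_{ij}$. Call $j$ \emph{certain} for $i$ if, for every choice, fewer than $k$ such vertices have $D_{il}\le D_{ij}$. Every member of $\mathcal N$ is a candidate for $n$, and at most $k$ vertices are certain for $n$. Both notions are invariant under relabeling of the vertices.

Stone's cone argument controls the candidates at latent distance greater than $\delta$.

\begin{lemma}\label{lem:far}
On $\Omega$, each $j$ is a candidate for at most $C_rk$ good vertices $i$ with $\|X_i-X_j\|>\delta$, where $C_r$ depends only on $r$.
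\end{lemma}

\begin{proof}
Cover $\mathbb R^r$ by $C_r$ cones with apex $X_j$, in each of which all angles are at most $\pi/6$. Suppose one cone contains more than $k$ such vertices. Let $i$ be the farthest from $X_j$, at distance $u$. Each of the others, $l$, satisfies $\|X_i-X_l\|^2\le u^2-u\delta/2$.

If $u\le\delta_*$, then Eq.~\eqref{eq:good} and $\beta\le\sqrt\gamma\le u$ give $D_{il}-D_{ij}\le-u\delta/2+\tO(u\sqrt\gamma)$. If $u>\delta_*$, then Eq.~\eqref{eq:D} and the goodness of $i$ and $l$ give $D_{il}-D_{ij}\le-\delta_*\delta/2+\tO(\beta)$. For $C_2$ large both bounds are negative, for every choice of eigenvectors. So $j$ is not a candidate for $i$, which is a contradiction.
\end{proof}

At distances below $\delta$, the error in Eq.~\eqref{eq:good} can decide the ranking. We show that the probability of being selected is nevertheless decreasing in the latent distance, up to a constant factor. For fixed $i\ne j$ let
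\begin{align*}
\pi(x,y)&=\Pr[\Omega,\ i\text{ is good},\ j\text{ is a candidate for }i\mid X_i=x,X_j=y],\\
\bar\pi(x,y)&=\Pr[j\text{ is certain for }i\mid X_i=x,X_j=y].
\end{align*}

\begin{lemma}\label{lem:near}
For large $n$ and all $x,y,y'\in\mathcal X$ with $\|y'-x\|\le\|y-x\|\le\delta$,
$$\pi(x,y)\le4\bar\pi(x,y')+n^{-2}.$$
\end{lemma}

\begin{proof}
Draw a graph with $X_i=x$ and $X_j=y$. For $l\ne i,j$ put $p_l=\langle y,X_l\rangle$ and $p_l'=\langle y',X_l\rangle$, and let $\tau=\ell^{-5}$. Form a second graph as follows. Independently for each such $l$, keep $A_{jl}$ with probability $1-\tau$, and otherwise replace it by a Bernoulli variable with mean
$$p_l+(p_l'-p_l)/\tau\in[\kappa/2,1-\kappa/2].$$
Redraw $A_{ij}$ with mean $\langle x,y'\rangle$. The new graph $A'$ has the law of the model given $X_i=x$ and $X_j=y'$. The two graphs share $M$, $G^{(j)}$, $\K$, $h$ and $B:=B(x,x)$.

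Let $\xi_0=\sqrt n\,w_i$, $\xi=(A_{jl}-p_l)_l$ and $\xi'=(A'_{jl}-p_l')_l$. Then $\xi'=(1-\tau)\xi+\Delta$. Given the first graph and the positions, the entries of $\Delta$ are independent, centered and bounded by $1$, with variances between $c\tau$ and $\tau$. Let $B^\circ$ be the off-diagonal part of $B$. Since $\xi_l^2-\E\xi_l^2=(1-2p_l)\xi_l$, we have
$$n\big(Q_{jj}(B)-2Q_{ij}(B)\big)=q_y(\xi):=\xi^\top B^\circ\xi+b_y^\top\xi,$$
where $(b_y)_l=(1-2p_l)B_{ll}-2(B\xi_0)_l$. The corresponding quantity in $A'$ is $q_{y'}(\xi')$.

We first show that resampling has a fair chance of lowering this quantity. Condition on the positions and on an $M$ with $\|B\|=\tO(1)$ and $\|B\|_F^2\ge d/\ell^3$. These bounds hold on the event defining $\pi$. With $g=b_{y'}+2(1-\tau)B^\circ\xi$,
\begin{equation}\label{eq:step}
q_{y'}(\xi')-q_y(\xi)=g^\top\Delta+\Delta^\top B^\circ\Delta+\big[q_{y'}((1-\tau)\xi)-q_y(\xi)\big].
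\end{equation}
By Eq.~\eqref{eq:HW}, w.o.p.\ over $(\xi_0,\xi)$ the bracket is $O(\ell^2(\tau+\delta)\|B\|_F)=o(\sqrt\tau\|B\|_F)$, and $\max_l|g_l|=\tO(1)$. Writing $g=g_0-2B\xi_0$ with $g_0$ independent of $\xi_0$, we also have w.o.p.
$$\|g\|^2\ge\|g_0\|^2-4\ell\|B\|\|g_0\|+c\|B\|_F^2-4\ell^2\|B\|\|B\|_F\ge\tfrac c2\|B\|_F^2 .$$

Fix a first graph with these three properties. The sum $g^\top\Delta$ has variance at least $c\tau\|B\|_F^2\ge cd/\ell^8$, and its summands are $\tO(1)$. By the Berry--Esseen theorem, its standardized distribution function is uniformly within $o(1)$ of the normal one. The term $\Delta^\top B^\circ\Delta$ has second moment at most $2\tau^2\|B\|_F^2$. Hence, with conditional probability at least $1/4$,
\begin{equation}\label{eq:gain}
q_{y'}(\xi')-q_y(\xi)\le-c\sqrt\tau\|B\|_F\le-c\ell^{-4}\sqrt d .
\end{equation}

Now suppose that the event defining $\pi$ occurs, that Eq.~\eqref{eq:gain} holds, and that $A'$ satisfies $\Omega$. We claim that $j$ is certain for $i$ in $A'$. The stability of the set $\U$ in Lemma~\ref{lem:good} and the value of $\varrho$ are common to both graphs, so Theorem~\ref{thm:dist} applies to both. By Lemma~\ref{lem:B}(b,c), $\|B(X_p,X_q)-B\|_F^2=\tO(\delta d)$ for $p,q\in\{i,j\}$, and $\sqrt n(h(y)-h(x))=\tO(\beta\delta)$. Eqs.~\eqref{eq:N} and~\eqref{eq:stab} thus give
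$$D_{ij}=\|x-y\|^2+\sqrt n\big(\K[G^{(j)}_{ii}]+h(x)\big)+\frac{q_y(\xi)}{\sqrt n}+\tO\big(n^{-1/2}+\beta\delta+\gamma\sqrt\delta\big).$$
The same formula holds for $D'_{ij}$, with $y'$ and $\xi'$. By Eq.~\eqref{eq:small} and $d\ge\ell^{C_0}$, the error term is $o(\ell^{-4}\gamma)$ for $C_0$ large. Therefore $D_{ij}'\le D_{ij}-c\ell^{-4}\gamma$.

Consider any $l\ne i,j$. If $X_l\in\U$, then Eq.~\eqref{eq:stab} gives $D'_{il}-D_{il}=\tO(n^{-1/2})=o(\ell^{-4}\gamma)$. If $X_l\notin\U$, then $D'_{il}\ge\delta_*^2/2>D'_{ij}$, since $D'_{ij}\le D_{ij}=\tO(\delta^2+\beta)$. So $D'_{il}\le D'_{ij}$ implies $D_{il}<D_{ij}$, for all choices of eigenvectors in the two graphs. This proves the claim. The events we have discarded have probability $o(n^{-2})$, so $\bar\pi(x,y')\ge\pi(x,y)/4-o(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
At a cost of $o(1)$, restrict the expectation in Eq.~\eqref{eq:risk} to the event that $\Omega$ holds and $n$ is good. Split the sum according to whether $\|X_j-X_n\|$ exceeds $\delta$.

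For the terms where it does, fix $b>0$ and a bounded uniformly continuous $\theta_0$ with $\E|\theta(X)-\theta_0(X)|\le b$. Exchanging the roles of $j$ and $n$ and applying Lemma~\ref{lem:far} shows that the terms $k^{-1}|\theta(X_j)-\theta_0(X_j)|$ contribute at most $C_rb$. The terms $k^{-1}|\theta_0(X_j)-\theta_0(X_n)|$ contribute $o(1)$ by Lemma~\ref{lem:local}. The terms $k^{-1}|\theta_0(X_n)-\theta(X_n)|$ contribute at most $b$. Since $b$ is arbitrary, this part tends to zero.

The remaining part is at most twice
\begin{equation}\label{eq:nearpart}
\frac{n-1}k\iint_{\|y-x\|\le\delta}\pi(x,y)\,|\theta(y)-\theta(x)|\,dF(y)\,dF(x).
\end{equation}
Let $\Psi_x(u)=\sup\{(\pi(x,y)-n^{-2})_+:y\in\mathcal X,\ u\le\|y-x\|\le\delta\}$, with $\sup\emptyset=0$. This function is nonincreasing, and Lemma~\ref{lem:near} gives
$$\int\Psi_x(\|y-x\|)\,dF(y)\le4\int\bar\pi(x,y)\,dF(y)\le\frac{4k}{n-1}.$$
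The upper level sets of $y\mapsto\Psi_x(\|y-x\|)$ are balls centered at $x$ with radius at most $\delta$. Integrating over the levels bounds Eq.~\eqref{eq:nearpart} by
$$\frac1n+4\int\sup_{0<u\le\delta}\frac1{F(\mathcal B(x,u))}\int_{\mathcal B(x,u)}|\theta(y)-\theta(x)|\,dF(y)\,dF(x),$$
where $\mathcal B(x,u)$ is the closed ball. By the Lebesgue--Besicovitch differentiation theorem, which holds for every finite Borel measure on $\mathbb R^r$, the supremum tends to zero for $F$-almost every $x$. Dominated convergence completes the proof.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Continuous Regression Functions}

In Theorem~\ref{thm:neg}, one class accumulates at a point of the other. Some discontinuity of this kind is needed, because for continuous $\theta$ the threshold moves to $\sqrt n$.

\begin{proposition}
Let $k\to\infty$, $k/n\to0$ and $0\le d\le c_0n$, with $c_0$ as in Theorem~\ref{thm:neg}. Then $L_n\to L^*$ for every admissible distribution with continuous $\theta$ if and only if $d/\sqrt n\to0$.
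\end{proposition}

\begin{proof}
Sufficiency follows from Eq.~\eqref{eq:risk} and Lemma~\ref{lem:local}. Conversely, suppose $\beta\ge b>0$ along a subsequence. In Eq.~\eqref{eq:example}, let $\nu$ be a point mass at $u=\min(\varepsilon_0,cb/2)$, with $c$ as in Eq.~\eqref{eq:compare}. This is a two-block model, so $\theta$ can be taken continuous. Since $\gamma=\beta/\sqrt d$, Eq.~\eqref{eq:compare} shows that when $Y_n=0$, every vertex of class $1$ is closer to $n$ than every other vertex of class $0$. Hence $L_n\ge1-\varepsilon-o(1)$ along the subsequence, while $L^*=0$.
\end{proof}

\subsection{Remaining Cases}

Theorems~\ref{thm:neg} and~\ref{thm:pos} locate the threshold only up to powers of $\log n$. Theorem~\ref{thm:pos} also omits $d$ below a power of $\log n$, where the gain in Eq.~\eqref{eq:gain} is smaller than our error terms. It further excludes edge probabilities that approach $0$ or $1$, which \citet{STP} allow. We do not settle these cases. The counterexample is unaffected, since it satisfies all of their distributional assumptions.

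\section{Conclusion}

For random dot product graphs with edge probabilities bounded away from $0$ and $1$, nearest neighbor vertex classification tolerates about $n^{1/3}$ surplus eigenvectors and no more. An embedding dimension such as $n^{1/4}$ therefore gives a consistent rule for all of these graphs, without any estimate of the rank. Between $n^{1/3}$ and $n^{1/2}$ the latent positions are still estimated consistently, and yet almost every vertex can be misclassified.

\begin{thebibliography}{99}

\bibitem[Ajanki et~al.(2017)]{AEK} O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger. Universality for general Wigner-type matrices. \emph{Probab. Theory Related Fields} 169, 2017.

\bibitem[Anderson et~al.(2010)]{AGZ} G.~Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem[C\'erou and Guyader(2006)]{CG} F.~C\'erou and A.~Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.} 10, 2006.

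\bibitem[Chan and Hall(2009)]{CH} Y.~Chan and P.~Hall. Robust nearest-neighbor methods for classifying high-dimensional data. \emph{Ann. Statist.} 37, 2009.

\bibitem[Chen et~al.(2013)]{Chen} L.~Chen, C.~Shen, J.~Vogelstein and C.~Priebe. Robust vertex classification. arXiv:1311.5954, 2013.

\bibitem[Collins et~al.(2020)]{CKP} B.~Collins, S.~Kumari and V.~Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894, 2020.

\bibitem[Devroye(1981)]{Devroye} L.~Devroye. On the almost everywhere convergence of nonparametric regression function estimates. \emph{Ann. Statist.} 9, 1981.

\bibitem[Devroye et~al.(1996)]{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Erd\H{o}s et~al.(2009)]{ESY} L.~Erd\H{o}s, B.~Schlein and H.-T. Yau. Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. \emph{Ann. Probab.} 37, 2009.

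\bibitem[Fishkind et~al.(2013)]{Fishkind} D.~Fishkind, D.~Sussman, M.~Tang, J.~Vogelstein and C.~Priebe. Consistent adjacency-spectral partitioning for the stochastic block model when the model parameters are unknown. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.

\bibitem[Li et~al.(2025)]{LKL} K.~Li, Y.~Kluger and B.~Landa. Recovering the Euclidean geometry of high-dimensional data under heterogeneous noise. arXiv:2507.18520, 2025.

\bibitem[Liu et~al.(2026)]{LWW} F.~Liu, K.~Wang and W.~Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.

\bibitem[Lyzinski et~al.(2017)]{Lyzinski} V.~Lyzinski, M.~Tang, A.~Athreya, Y.~Park and C.~Priebe. Community detection and classification in hierarchical stochastic blockmodels. \emph{IEEE Trans. Netw. Sci. Eng.} 4, 2017.

\bibitem[Stone(1977)]{Stone} C.~Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.

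\bibitem[Sussman et~al.(2012)]{STP} D.~Sussman, M.~Tang and C.~Priebe. Universally consistent latent position estimation and vertex classification for random dot product graphs. arXiv:1207.6745, 2012.

\bibitem[Taing and Levin(2026)]{TL} R.~Taing and K.~Levin. On the effect of misspecifying the embedding dimension in low-rank network models. \emph{Proc. ICML}, 2026. arXiv:2601.06014.

\bibitem[Tang et~al.(2013)]{TSP} M.~Tang, D.~Sussman and C.~Priebe. Universally consistent vertex classification for latent positions graphs. \emph{Ann. Statist.} 41, 2013.

\bibitem[Vershynin(2018)]{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Yang et~al.(2019)]{Yang} C.~Yang, C.~Priebe, Y.~Park and D.~Marchette. Simultaneous dimensionality and complexity model selection for spectral graph clustering. arXiv:1904.02926, 2019.

\end{thebibliography}
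\end{document}
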